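# Approximating the Optimal Value of Sparse Best Rank-1 Approximation to Third-Order Tensors within $n^{9/16+\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse best rank-1 approximation (BR1Approx) of an $n\times n\times n$ tensor maximizes a trilinear form over $r$-sparse unit vectors. At the least favorable $r$, the algorithms of Mao and Yang lose a factor $n^{2/3}$. For every fixed $\varepsilon>0$, we give a deterministic algorithm that determines the optimal value within a factor $O(n^{\varepsilon}\min\{r,\,n^{9/16},\,n^{3/2}r^{-5/4}\})$, for every tensor and every $r$. It uses polynomially many exact arithmetic operations and singular value decompositions. It returns an upper bound on the optimal value and does not return sparse factors. The bound on the factor uses a recent theorem that the spectral norm is multiplicative on conjugate pairs of tensors. The exponent $9/16$ is the best possible in polynomial time, provided that an explicit Gaussian testing problem is hard. We support this assumption by a low-degree lower bound.

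## 1 Introduction

Sparse factors make a tensor decomposition easier to interpret and to estimate. They are usually computed one rank-1 term at a time [3, 4], so sparse tensor BR1Approx is the basic subproblem. It is NP-hard, and one would like to know how well it can be approximated in polynomial time.

For sparse PCA, Chan, Papailiopoulos and Rubinstein [5] obtained the factor $n^{1/3}$. For dense third-order tensors, the classical factors are $\sqrt n$ and $\sqrt{n/\ln n}$ [6, 7], while $n^{1/4}$, up to logarithms, can be certified for random tensors [8]. Hopkins and Tiegel [9] recently gave a polynomial improvement for the related $2\to q$ norm. Mao and Yang [1] proposed four algorithms for sparse tensors. At order three, the best of their factors is $\min\{r,n/\sqrt r\}$, which reaches $n^{2/3}$. They asked for the best possible factor and conjectured that it might be of order $(n/r)^{3/2}\sqrt{n/\ln n}$.

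We address this question for the optimal value of third-order problems with a common sparsity level. Our main result, Theorem 3.2, gives the factor $O(n^{9/16+\varepsilon})$ for all $r$. Proposition 4.1 shows that no smaller exponent is possible under an average-case hardness assumption. The algorithm is of theoretical interest: it does not produce vectors attaining the bound, and the exponent of its running time comes from a compactness argument.

The proof has two parts. First, for a tensor of any fixed order, we compute a number that lies, up to a factor $n^\varepsilon$, between its spectral norm and the square root of the spectral norm of its Kronecker square. The upper estimate uses the multiplicativity theorem of the preprint [2]. Second, we build auxiliary tensors in which the unknown supports are ordinary Euclidean variables, and we bound their Kronecker squares by the sparse optimal value.

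Sect. 2 fixes the model. Sect. 3 contains the algorithms and their bounds, Sect. 4 treats tightness, and Sect. 5 concludes.

## 2 Sparse Tensor Best Rank-1 Approximation

For $\mathcal A\in\mathbb R^{n\times n\times n}$ with $n\ge2$, write $\mathcal Axyz=\sum\mathcal A_{ijk}x_iy_jz_k$. Let $\mathcal Ayz\in\mathbb R^n$ be its gradient in $x$. Let $\mathcal A[x]=\sum_ix_i\mathcal A(i,:,:)$, and let $A_{(1)}\in\mathbb R^{n\times n^2}$ be the mode-1 unfolding. Given an integer $1\le r\le n$, the model of [1] is
$$
v^{\rm opt}=\max\{\mathcal Axyz:\ \|x\|=\|y\|=\|z\|=1,\ \ \|x\|_0,\|y\|_0,\|z\|_0\le r\}. \tag{2.1}
$$

Let $\|u\|_{(r)}$ be the Euclidean norm of the $r$ entries of $u$ that are largest in magnitude. It is the maximum of $\langle u,x\rangle$ over $r$-sparse unit vectors $x$, and
$$
\|u\|\le\sqrt{n/r}\,\|u\|_{(r)}. \tag{2.2}
$$
We write $*$ for the entrywise product and $D(w)$ for the diagonal matrix with diagonal $w$. The symbol $\lesssim$ hides an absolute constant times a fixed power of $\log n$. Complexity is counted in exact real arithmetic, with the SVD as a polynomial-cost operation.

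All projectors are orthogonal. If $\sigma>0$ is a singular value of a matrix $M$, the corresponding *band* of $M$ is the projector onto the left singular vectors with singular values in $(\sigma/2,\sigma]$. Repeatedly taking the band of the largest remaining singular value gives the *successive bands* of $M$.

The spectral norm $\|\mathcal P\|$ of an order-$q$ tensor is the maximum of its multilinear form on real unit vectors. Allowing complex unit vectors gives $\|\mathcal P\|_{\mathbb C}$. For real $\mathcal P$, splitting into real and imaginary parts shows that $\|\mathcal P\|\le\|\mathcal P\|_{\mathbb C}\le2^{q/2}\|\mathcal P\|$. The Kronecker product $\mathcal P\otimes\mathcal Q$ is taken mode by mode, so it again has order $q$. We use the following special case of the multiplicativity theorem of [2].

**Theorem 2.1** ([2]). *For every complex tensor $\mathcal P$ and every $k\ge1$,*
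$$\|(\mathcal P\otimes\overline{\mathcal P})^{\otimes k}\|_{\mathbb C}=\|\mathcal P\otimes\overline{\mathcal P}\|_{\mathbb C}^{\,k}.$$

## 3 Approximation Algorithms and Approximation Bounds

We start with two consequences of (2.1). Put
$$\kappa(y)=\|y\|+\|y\|_1/\sqrt r,\qquad \phi(N)=(\sqrt N+N/r)^{1/2}.$$

**Lemma 3.1.** *Suppose that $v^{\rm opt}=1$.*

(a) *$\|\mathcal Ayz\|_{(r)}\le\kappa(y)\kappa(z)$ for all $y,z$.*

(b) *Let the columns of $V$ be the fibers $\mathcal A(:,j,k)$ with $(j,k)\in J_2\times J_3$, and let $N=|J_2||J_3|$. Then $\|Vu\|_{(r)}\le2\phi(N)\|u\|$ for all $u$. In particular, $\|A_{(1)}\|\le3n^{3/2}/r$.*

*Proof.* (a) Sort the entries of $y$ by magnitude and cut them into blocks of length $r$. The norm of each block after the first is at most $r^{-1/2}$ times the $\ell_1$ norm of its predecessor. The block norms therefore sum to at most $\kappa(y)$. Do the same for $z$ and apply (2.1).

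(b) For an $r$-sparse unit vector $x$, the vector $V^\top x$ lists the $J_2\times J_3$ submatrix of $\mathcal A[x]$. Partition this submatrix into $\lceil|J_2|/r\rceil\lceil|J_3|/r\rceil$ blocks with at most $r$ rows and columns. Each block has spectral norm at most $1$ and rank at most $\min\{|J_2|,|J_3|,r\}$. Hence $\|V^\top x\|^2$ is at most $\sqrt N$ if $|J_2|,|J_3|\le r$, and at most $4N/r$ otherwise. The last claim follows from (2.2) with $N=n^2$. ∎

### 3.1 The first algorithm

The first algorithm applies to any real tensor $\mathcal P$ of order $q$ with all dimensions equal to $n$. It evaluates Kronecker powers of $\mathcal P$ on projectors obtained from $\mathcal P$ by linear algebra. For identity projectors, this is the maximally entangled test of Hayden and Winter [10].

> **Algorithm E:** ${\rm est}(\mathcal P)$, with parameters $\varepsilon>0$ and $t\in\mathbb N$.
>
> 1. Let $\mathcal F_0=\{\mathcal P,I_n\}$. For $i<t$, form $\mathcal F_{i+1}$ by adding to $\mathcal F_i$:
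>    - the outer product of any two members;
>    - every tensor obtained from a member by permuting its indices or contracting two of them;
>    - every band, and the column-space projector, of every matrix unfolding of a member.
>
>    A matrix acting on $(\mathbb R^n)^{\otimes k}$ is regarded as a tensor of order $2k$.
>
> 2. Over all $1\le k\le t$ and all nonzero projectors $\Pi_1,\dots,\Pi_q\in\mathcal F_t$ on $(\mathbb R^n)^{\otimes k}$, compute
> $$\beta_t=\max\left(\frac{\|(\Pi_1\otimes\cdots\otimes\Pi_q)\mathcal P^{\otimes k}\|_F}{\prod_j(\operatorname{rank}\Pi_j)^{1/4}}\right)^{1/k}.$$
>
> 3. Return $t\,n^\varepsilon\beta_t$.

For fixed $q$ and $t$, the family $\mathcal F_t$ consists of polynomially many tensors of bounded order. Thus the complexity is polynomial in $n$.

**Theorem 3.1.** *For every $q\ge2$ and $\varepsilon>0$ there are $t$ and $C$, independent of $n$ and $\mathcal P$, such that*
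$$\|\mathcal P\|\le{\rm est}(\mathcal P)\le Cn^\varepsilon\|\mathcal P\otimes\mathcal P\|^{1/2}.$$

*Proof.* The squared numerator in step 2 is the value of the form $\mathcal P^{\otimes2k}$ at $\Pi_1,\dots,\Pi_q$, regarded as vectors of lengths $\sqrt{\operatorname{rank}\Pi_j}$. Theorem 2.1 gives $\beta_t\le2^{q/4}\|\mathcal P\otimes\mathcal P\|^{1/2}$. This proves the second inequality.

Suppose that the first inequality fails for every $t$. Then there are tensors $\mathcal P_t$ of dimension $n_t$ with $\|\mathcal P_t\|=1$ and $\beta_t(\mathcal P_t)<n_t^{-\varepsilon}/t$. Since $\beta_t\ge n_t^{-q/4}$, we have $n_t\to\infty$. We will modify a maximizer, one mode at a time, until no projector available to the algorithm concentrates it. Its value will then be too large to be consistent with this property.

*Step 1: passing to exponents.* Fix a nonprincipal ultrafilter on $\mathbb N$. Vectors, tensors and their norms now denote sequences indexed by $t$, and we omit this index. For a nonnegative sequence $z$, let $[z]\in[-\infty,\infty]$ be the ultralimit of $\log z_t/\log n_t$.

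Call a sequence of tensors of fixed order *available* if, for some fixed $t_0$, almost all of its terms belong to $\mathcal F_{t_0}(\mathcal P_t)$. Available tensors are closed under the operations of step 1 of the algorithm, and their norms are polynomially bounded.

Let $M$ be an available matrix, and let $X,Y$ be unit vectors with $[|X^\top MY|]>-\infty$. The successive bands after the first $O(\log n)$ contribute at most half of $|X^\top MY|$. Hence some band $\Pi$ satisfies
$$
[|X^\top\Pi MY|]\ge[|X^\top MY|],\qquad[\|\Pi M\|]\le[\|M\|_F]-\tfrac12[\operatorname{rank}\Pi]. \tag{3.1}
$$

A *state* consists of a fixed integer $k$, available projectors $\Pi_1,\dots,\Pi_q$ on $(\mathbb R^n)^{\otimes k}$, and unit vectors $X_1,\dots,X_q$ in that space. The vectors need not be available. With $\mathcal S=(\Pi_1\otimes\cdots\otimes\Pi_q)\mathcal P^{\otimes k}$, put
$$
a=\frac{[|\mathcal SX_1\cdots X_q|]}k,\qquad D_j=\frac{[\operatorname{rank}\Pi_j]}k,\qquad g=\frac{[\|\mathcal S\|_F]}k-\frac14\sum_jD_j .
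$$
We require $a>-\infty$. Every state has $0\le D_j\le1$ and, by our assumption, $g\le-\varepsilon$.

Fix $\zeta>0$. Call mode $j$ *$\theta$-flat* if, for all $m\ge1$ and all available nonzero projectors $\Theta$ on $(\mathbb R^n)^{\otimes km}$,
$$
\frac{[\|\Theta X_j^{\otimes m}\|]}{km}\le\frac\theta4\left(\frac{[\operatorname{rank}\Theta]}{km}-D_j\right)+\zeta. \tag{3.2}
$$
Every mode is $0$-flat. Replacing $\Pi_j$ and $X_j$ by their Kronecker powers preserves $D_j$ and flatness.

*Step 2: making one mode flatter.* Let $0\le\theta\le\theta'\le1$, and let mode $j$ be $\theta$-flat. We construct a new state, marked by a hat, in which mode $j$ is $\theta'$-flat and the other modes are Kronecker powers of the old ones. It will satisfy $\hat D_j\le D_j$ and
$$
\hat a-\theta'\hat g\ \ge\ a-\theta'g-\frac{\theta'-\theta}4(D_j-\hat D_j)-2\zeta. \tag{3.3}
$$

Apply (3.1) to the mode-$j$ unfolding $M$ of $\mathcal S$, with $X=X_j$ and $Y=\bigotimes_{i\ne j}X_i$. Put $\eta=\Pi MY$ and $D'=[\operatorname{rank}\Pi]/k\le D_j$. Since $|X^\top\Pi MY|\le\|\Pi X_j\|\|\eta\|$, flatness gives
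$$
[\|\eta\|]/k\ge a+\tfrac\theta4(D_j-D')-\zeta. \tag{3.4}
$$
Let
$$
\gamma=\sup\frac{[\|\Theta\eta^{\otimes m}\|]-\frac{\theta'}4[\operatorname{rank}\Theta]}{km},
$$
where the supremum is over $m\ge1$ and available nonzero projectors $\Theta$ whose range lies in that of $\Pi^{\otimes m}$. It is finite, and $\gamma\ge[\|\eta\|]/k-\theta'D'/4$.

Choose $m$ and $\Theta=\hat\Pi_j$ within $\zeta$ of the supremum. Let $\hat X_j$ be the normalization of $\hat\Pi_j\eta^{\otimes m}$, and take $m$-th powers in the other modes. Then
$$
\hat a=\frac{[\|\hat\Pi_j\eta^{\otimes m}\|]}{km}\ge\gamma+\frac{\theta'}4\hat D_j-\zeta. \tag{3.5}
$$
Also $\|\hat{\mathcal S}\|_F\le\|\Pi M\|^m(\operatorname{rank}\hat\Pi_j)^{1/2}$. Combining these facts with (3.1) and (3.4), we get
$$
\hat a\ge a+\tfrac\theta4(D_j-D')+\tfrac{\theta'}4(\hat D_j-D')-2\zeta,\qquad \hat g\le g+\tfrac14(D_j+\hat D_j-2D').
$$
These imply (3.3), because $\hat D_j\le D'$.

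To check flatness, let $\Theta$ be an available projector on $(\mathbb R^n)^{\otimes kml}$. Let $\Theta'$ project onto the column space of $\hat\Pi_j^{\otimes l}\Theta$; we may assume that $\Theta'\ne0$. Then $\Theta'$ is admissible in the definition of $\gamma$, its rank is at most that of $\Theta$, and
$$\|\Theta\hat\Pi_j^{\otimes l}\eta^{\otimes ml}\|\le\|\Theta'\eta^{\otimes ml}\|.$$
Therefore
$$
\frac{[\|\Theta\hat X_j^{\otimes l}\|]}{kml}\le\gamma+\frac{\theta'}4\frac{[\operatorname{rank}\Theta]}{kml}-\hat a .
$$
By (3.5), the new mode $j$ is $\theta'$-flat.

*Step 3: if all modes are $1$-flat, then $a-g\le q\zeta$.* We prove the following by induction on $i$. For every $m$ and every available tensor $\psi$ of the matching size,
$$
[|\langle\psi,X_1^{\otimes m}\otimes\cdots\otimes X_i^{\otimes m}\rangle|]\le[\|\psi\|_F]+km\sum_{j\le i}(\zeta-D_j/4). \tag{3.6}
$$
This is trivial for $i=0$, and also when the left side is $-\infty$.

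Otherwise, unfold $\psi$ into a matrix $M$ along its $i$-th group of indices. Apply (3.1) with $X=X_i^{\otimes m}$ and $Y=\bigotimes_{j<i}X_j^{\otimes m}$. We have $\Pi M=M\Pi'$, where $\Pi'$ is the corresponding band of $M^\top$. With $R=[\operatorname{rank}\Pi]$, the left side of (3.6) is at most
$$[\|\psi\|_F]-R/2+[\|\Pi X\|]+[\|\Pi'Y\|].$$
Flatness gives $[\|\Pi X\|]\le R/4+km(\zeta-D_i/4)$. Since $\|\Pi'Y\|^2=\langle\Pi',Y\otimes Y\rangle$, the induction hypothesis for $\Pi'$ and $2m$ gives
$$[\|\Pi'Y\|]\le R/4+km\sum_{j<i}(\zeta-D_j/4).$$
This proves (3.6). Taking $i=q$, $m=1$ and $\psi=\mathcal S$ gives the claim.

*Step 4: the contradiction.* Start with $k=1$, $\Pi_j=I_n$ and a maximizer of $\mathcal P$, so that $a=0$. Raise $\theta$ from $0$ to $1$ in $K$ equal increments, and after each increment apply Step 2 to every mode.

Each increment raises $a-\theta g$ by at least $\varepsilon/K$, because $g\le-\varepsilon$. The numbers $D_j\in[0,1]$ never increase, so the losses in (3.3) sum to at most $q/(4K)+2qK\zeta$. Step 3 now yields
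$$\varepsilon-\frac q{4K}-2qK\zeta\le q\zeta.$$
This is false if $K$ is large and $\zeta$ is then chosen small enough. ∎

### 3.2 The second algorithm

We now encode the supports by vectors. Fix $0<\varepsilon\le1$ and put $s=\lceil2/\varepsilon\rceil$. For a projector $\Pi$ on $\mathbb R^n$, define tensors $\mathcal B_\Pi$ and $\mathcal C_\Pi$, of orders $4s$ and $5s$, by the multilinear forms
$$
\mathcal B_\Pi:\quad\operatorname{tr}\prod_{l=1}^s\mathcal A[\Pi\xi_l]\,D(w_l)\,\mathcal A[\Pi\xi'_l]^\top D(w'_l), \tag{3.7}
$$
$$
\mathcal C_\Pi:\quad\operatorname{tr}\prod_{l=1}^s\mathcal A[\xi_l]\,D(w_l)\,\mathcal A[h_l*\Pi\xi'_l]^\top D(w'_l). \tag{3.8}
$$
The variables are $\xi_l,\xi'_l,w_l,w'_l,h_l\in\mathbb R^n$. Every call to Algorithm E below uses the value of $t$ supplied by Theorem 3.1.

> **Algorithm F:** $v^{\rm ub}={\rm approx\_value}(\mathcal A,r)$.
>
> 1. Compute $u_1=r\max_{j,k}\|\mathcal A(:,j,k)\|_{(r)}$ and $u_2={\rm est}(\mathcal A)$.
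>
> 2. If $r\notin[n^{1/2},n^{3/4}]$, return $\min\{u_1,u_2\}$.
>
> 3. Let $L=\lceil\log_2n\rceil+1$. Write $I_n$ as the sum of the first $L-1$ successive bands of $A_{(1)}$, or all of them if there are fewer, and a remainder. For each of these projectors $\Pi$, compute
> $$b_\Pi=r^{1/2}\,{\rm est}(\mathcal B_\Pi)^{1/(2s)},\qquad c_\Pi=r^{3/4}\,{\rm est}(\mathcal C_\Pi)^{1/(2s)}.$$
>
> 4. Put $u_3=L\max_\Pi\min\{b_\Pi,\sqrt{b_\Pi c_\Pi}\}$ and return $\min\{u_1,u_2,u_3\}$.

Algorithm F makes $O(\log n)$ calls to Algorithm E on tensors of order at most $5s$. Its complexity is therefore polynomial for fixed $\varepsilon$. We first check that its output is an upper bound. This does not depend on Theorem 2.1.

**Proposition 3.1.** $v^{\rm opt}\le v^{\rm ub}$.

*Proof.* Assume that $v=v^{\rm opt}>0$, and let $(x,y,z)$ solve (2.1). We have $v\le u_1$ because $\|y\|_1,\|z\|_1\le\sqrt r$, as in the analysis of Algorithm A of [1]. Also $v\le\|\mathcal A\|\le u_2$.

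Let $S_1,S_2,S_3$ be sets of size $r$ containing the supports of $x,y,z$, and let $\eta=\mathcal Ayz$. Optimality gives $\mathbf 1_{S_1}*\eta=vx$. Set $w_l=\mathbf 1_{S_3}/\sqrt r$ and $w'_l=\mathbf 1_{S_2}/\sqrt r$. If $B$ is the $S_2\times S_3$ submatrix of $\mathcal A[\xi]$, then
$$\operatorname{tr}(BB^\top)^s\ge\langle\xi,\eta\rangle^{2s}.$$

Since $v=\sum_\Pi\langle\Pi x,\Pi\eta\rangle$, some $\Pi$ satisfies $v\le L\|\Pi x\|\|\Pi\eta\|$. In (3.7), take $\xi_l=\xi'_l=\Pi\eta/\|\Pi\eta\|$. This gives $\|\mathcal B_\Pi\|\ge r^{-s}\|\Pi\eta\|^{2s}$, so $b_\Pi\ge\|\Pi\eta\|$.

In (3.8), take
$$\xi'_l=\Pi x/\|\Pi x\|,\qquad \xi_l=\mathbf 1_{S_1}*\xi'_l,\qquad h_l=\mathbf 1_{S_1}/\sqrt r.$$
Then $\|\xi_l\|\le1$ and $\langle\xi_l,\eta\rangle=v\|\Pi x\|$. This gives $\|\mathcal C_\Pi\|\ge r^{-3s/2}(v\|\Pi x\|)^{2s}$, so $c_\Pi\ge v\|\Pi x\|$.

Hence $v\le Lb_\Pi$ and $v^2\le Lb_\Pi c_\Pi$, which imply $v\le u_3$. ∎

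For the approximation bound we must estimate Kronecker squares. Regard the arguments of $\mathcal A\otimes\mathcal A$ as $n\times n$ matrices, and write $(\mathcal A\otimes\mathcal A)XYZ=\langle X,M\rangle$. Let $J_2$ and $J_3$ index the nonzero columns $Y_j$ of $Y$ and $Z_k$ of $Z$. Then
$$
M=M(Y,Z)=UV^\top, \tag{3.9}
$$
where $U$ has the columns $\mathcal AY_jZ_k$, $(j,k)\in J_2\times J_3$, and $V$ is as in Lemma 3.1(b).

The next lemma is the main estimate. In parts (b) and (c), the two exponents of $m$ add up to $1/2$.

**Lemma 3.2.** *Let $v^{\rm opt}=1$ and $r=n^\rho$ with $\frac12\le\rho\le\frac34$. Put*
$$\alpha=\frac{1-\rho}2,\qquad e_0=\frac{3\rho}4-\frac38,\qquad e_1=\frac\rho4-\frac18.$$
*Let $\Pi$ be a projector and $\sigma=\|\Pi A_{(1)}\|$. Suppose that $\|Y\|_F,\|Z\|_F\le1$, and that $Y$ and $Z$ have at most $m_2$ and $m_3$ nonzero entries. Put $m=m_2m_3$. Then:*

(a) $\|\Pi M\Pi\|_F\lesssim r^{-1}(n+\sigma^{1/2}n^{3/4})\,m^{1/4}$.

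(b) $\|M\|_F\lesssim n^{1-2e_0}r^{-1/2}\,m^{\alpha+e_0}$.

(c) *If $\Pi$ is a band of $A_{(1)}$ with $\sigma\ge n^{3/4}$, and $\Sigma=\Pi\Xi\Pi$ with $\|\Xi\|_F\le1$, then*
$$\|\Sigma*M\|_F\lesssim n^{1-2e_1}r^{-1/2}\sigma^{-1}\,m^{\alpha+e_1}.$$

*Proof.* Split $Y$ into $O(\log n)$ parts according to the numbers of nonzero entries in its columns, and do the same for $Z$. By the triangle inequality, we may assume that every nonzero column of $Y$ has between $\Delta$ and $2\Delta$ nonzero entries, and similarly for $Z$.

Then $\Delta\le\min\{n,m_2/|J_2|\}$. Since $\Delta/r\le\Delta^{2\alpha}$, we get $\kappa(Y_j)\le3\Delta^\alpha\|Y_j\|$. Put $N=|J_2||J_3|\le\min\{m,n^2\}$. By Lemma 3.1(a), every set $S$ of $r$ rows satisfies
$$
\|U(S,:)\|_F\le9(m/N)^\alpha. \tag{3.10}
$$

(a) By (2.2), (3.10) and $\alpha\le1/4$, we have $\|U\|_F\lesssim\sqrt{n/r}\,(m/N)^{1/4}$. By (2.2) and Lemma 3.1(b),
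$$
\|\Pi V\|\lesssim\min\Big\{\sigma,\ \sqrt{n/r}\,N^{1/4}+\frac{\sqrt{nN}}r\Big\}\le N^{1/4}r^{-1/2}\big(n^{1/2}+\sigma^{1/2}n^{1/4}\big).
$$
Now use $\|\Pi M\Pi\|_F\le\|U\|_F\|\Pi V\|$.

(b) Let $\mu_i=\|M(i,:)\|_{(r)}$ and $\mu=\|(\mu_1,\dots,\mu_n)\|_{(r)}$. Lemma 3.1(b) gives $\mu_i\le2\phi(N)\|U(i,:)\|$. Since $N\le n^2$, we have $\phi(N)\le\sqrt2\,N^{\alpha+\rho/4}$. With (3.10), this yields
$$
\mu\lesssim m^\alpha N^{\rho/4}\le\sqrt r\,n^{-2e}\,m^{\alpha+e}\qquad\text{for }0\le e\le\rho/4. \tag{3.11}
$$
Both $e_0$ and $e_1$ lie in this interval. Applying (2.2) twice gives $\|M\|_F\le(n/r)\mu$, and (b) follows.

(c) Every $u$ in the range of $\Pi$ equals $A_{(1)}u'$ for some $u'$ with $\|u'\|\le2\|u\|/\sigma$. By Lemma 3.1(b),
$$
\|u\|_{(r)}^2\le\nu\|u\|^2,\qquad\text{where }\nu=\frac{32n^2}{r\sigma^2}. \tag{3.12}
$$
This applies to all rows and columns of $\Sigma$. By (2.2), $\nu\ge r/n\ge1/r$. The hypothesis on $\sigma$ gives $\sqrt\nu\lesssim n^{1/4-\rho/2}=n^{-2e_1}$.

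We also need a bound on the entries of $M$. Let $1/p=1/2+\alpha$ and $1/p+1/p'=1$. Hölder's inequality gives $\kappa(y)\le2\|y\|_p$. By Lemma 3.1(a), each slice $\mathcal A(i,:,:)$ therefore has $\ell_p\to\ell_{p'}$ norm at most $4$. Since $p\le p'$, this norm is multiplicative under Kronecker products, by Minkowski's inequality [11]. Thus, with entrywise $\ell_p$ norms,
$$
|M_{ii'}|\le16\|Y\|_p\|Z\|_p\le16m^\alpha.
$$

Call the $r$ rows with the largest $\mu_i$ *heavy*. In each row of $M$, call the $r$ entries of largest magnitude *leading*. Ties are broken arbitrarily. The definition of $\mu$ and (3.12) give the following bounds.

| Positions | Frobenius norm of $\Sigma$ there | Magnitude of the entries of $M$ |
|---|---|---|
| heavy rows, leading entries | $\le\nu$ | $\le16m^\alpha$ |
| heavy rows, other entries | $\le\sqrt\nu$ | $\le\mu/\sqrt r$ |
| other rows, leading entries | $\le\sqrt\nu$ | $\le\mu/\sqrt r$ |
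| other rows, other entries | $\le1$ | $\le\mu/r$ |

Since $\nu\ge1/r$, we obtain $\|\Sigma*M\|_F\le16\nu m^\alpha+3\mu\sqrt{\nu/r}$. By (3.11) with $e=e_1$ and the bound $\sqrt\nu\lesssim n^{-2e_1}$,
$$\|\Sigma*M\|_F\lesssim\sqrt\nu\,n^{-2e_1}m^{\alpha+e_1}.$$
Substituting the value of $\nu$ proves (c). ∎

**Theorem 3.2.** *For every $0<\varepsilon\le1$ there is a constant $C_\varepsilon$ such that, for all $\mathcal A\in\mathbb R^{n\times n\times n}$ and $1\le r\le n$, Algorithm F returns a number with*
$$
v^{\rm opt}\le v^{\rm ub}\le C_\varepsilon\,n^\varepsilon\min\big\{r,\ n^{9/16},\ n^{3/2}r^{-5/4}\big\}\,v^{\rm opt}.
$$

*Proof.* The first inequality is Proposition 3.1. For the second, we may assume that $\mathcal A\ne0$ and scale so that $v^{\rm opt}=1$. Clearly $u_1\le r$.

If $\|Y\|_F,\|Z\|_F\le1$, then (3.9), (2.2) and Lemma 3.1 give
$$\|M\|_F\le\|U\|_F\|A_{(1)}\|\le4(n/r)^{3/2}\cdot3n^{3/2}/r.$$
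So $\|\mathcal A\otimes\mathcal A\|\le12n^3r^{-5/2}$, and Theorem 3.1 yields $u_2=O(n^{3/2+\varepsilon}r^{-5/4})$. Outside $[n^{1/2},n^{3/4}]$, one of $r$ and $n^{3/2}r^{-5/4}$ is at most $n^{9/16}$. It remains to prove that $u_3=O(n^{9/16+\varepsilon})$ inside this interval. From now on, hidden constants may depend on $\varepsilon$.

The Kronecker squares of (3.7) and (3.8) are given by the same trace formulas, with $\mathcal A\otimes\mathcal A$ and $\Pi\otimes\Pi$ in place of $\mathcal A$ and $\Pi$. The variables are now unit vectors in $\mathbb R^{n^2}$.

Sort the entries of each variable $w_l$ and $w'_l$ by magnitude. Split the variable into $O(\log n)$ pieces, the $i$-th of which consists of the entries with ranks in $[2^i,2^{i+1})$. This piece has at most $2^i$ nonzero entries, each of magnitude at most $2^{-i/2}$. Expanding the trace gives $O(\log n)^{2s}$ terms.

In each term, restrict every factor $(\mathcal A\otimes\mathcal A)[\,\cdot\,]$ to the supports of its two neighboring diagonal factors. Then bound the trace by $n^2$ times the product of the spectral norms of all factors. The restricted factors of (3.7) are bounded by Lemma 3.2(a). Those of (3.8) are bounded alternately by Lemma 3.2(b) and (c), where we use $|\langle H*\Sigma,M\rangle|\le\|H\|_F\|\Sigma*M\|_F$.

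The support sizes cancel in these products. Indeed, a piece of index $i$ contributes $2^{-i/2}$ through its diagonal factor. It contributes $2^{i/2}$ through its two neighbors, because
$$\tfrac14+\tfrac14=(\alpha+e_0)+(\alpha+e_1)=\tfrac12.$$
Since $n^{-2(e_0+e_1)}=n/r^2$, we conclude that
$$
\|\mathcal B_\Pi\otimes\mathcal B_\Pi\|^{1/s}\lesssim n^{2/s}\,\frac{(n+\sigma^{1/2}n^{3/4})^2}{r^2},\qquad
\|\mathcal C_\Pi\otimes\mathcal C_\Pi\|^{1/s}\lesssim n^{2/s}\,\frac{n^3}{r^3\sigma}.
$$
The second estimate holds for bands with $\sigma\ge n^{3/4}$. Under the same condition for $c_\Pi$, Theorem 3.1 gives
$$
b_\Pi\lesssim n^{1/s}\big(n^{1/2}+\sigma^{1/4}n^{3/8}\big),\qquad c_\Pi\lesssim n^{1/s}\,n^{3/4}\sigma^{-1/4}. \tag{3.13}
$$

If $\sigma\le3n^{3/4}$, then $b_\Pi\lesssim n^{9/16+1/s}$. This covers the remainder projector, for which $\sigma\le\|A_{(1)}\|/n\le3$.

Otherwise $\Pi$ is a band and both estimates in (3.13) apply. The powers of $\sigma$ cancel, and $b_\Pi c_\Pi\lesssim n^{9/8+2/s}$.

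Hence $u_3\lesssim n^{9/16+1/s}$. Since $1/s\le\varepsilon/2$, the proof is complete. ∎

Table 1 compares the factors. The bound of Theorem 3.2 is also polynomially smaller, for every $r$, than the factor conjectured in [1].

**Table 1.** Approximation factors at order three. Constants and $n^\varepsilon$ are omitted.

| Algorithm | Output | Factor | Maximum over $r$ |
|---|---|---|---|
| Best of A–D in [1] | sparse vectors | $\min\{r,\ n/\sqrt r\}$ | $n^{2/3}$ |
| Algorithm F | upper bound on $v^{\rm opt}$ | $\min\{r,\ n^{9/16},\ n^{3/2}r^{-5/4}\}$ | $n^{9/16}$ |

## 4 Tightness of the Exponent

To assess the exponent $9/16$, we combine two standard models: tensor PCA [8, 12] and a hidden non-Gaussian direction [13, 14]. The calculation follows the low-degree method described in [12].

Fix $0<\varepsilon<1/10$, and put
$$r=\lfloor n^{3/4}\rfloor,\qquad\lambda=r^{3/4}n^{-\varepsilon},\qquad\tau_0=n^{1/4-\varepsilon},\qquad\delta=r/(2n).$$
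The data are $\mathcal G\in\mathbb R^{r\times r\times r}$ and $G_1,G_2,G_3\in\mathbb R^{n\times r}$. They define a tensor by
$$\mathcal Ax_1x_2x_3=\mathcal G(G_1^\top x_1)(G_2^\top x_2)(G_3^\top x_3).$$

Under $\mathbb Q$, all entries of the data are independent standard Gaussians.

Under $\mathbb P$, draw $u_1,u_2,u_3$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. Let $\mathcal G$ be $\lambda$ times their outer product plus standard Gaussian noise. Draw each row of $G_j$ independently from $N(0,I+\tau u_ju_j^\top)$, with a fresh $\tau$ for each row. Here $\tau=\tau_0$ with probability $\delta$, and $\tau=-\delta\tau_0/(1-\delta)$ otherwise.

**Proposition 4.1.**

(a) *With probability $1-o(1)$, we have $v^{\rm opt}\lesssim r^2$ under $\mathbb Q$, and $v^{\rm opt}=\Omega(r^2n^{9/16-5\varepsilon/2})$ under $\mathbb P$.*

(b) *Uniformly over polynomials $F$ in the data of degree at most $n^\varepsilon$,*
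$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F}.$$

*Proof.* (a) Under $\mathbb Q$, a net argument gives $\|\mathcal G\|=O(\sqrt r)$. A union bound shows that all $r\times r$ submatrices of $G_j$ have norm $O(\sqrt{r\log n})$. This proves the first claim.

Under $\mathbb P$, with high probability between $r/4$ and $r$ rows of $G_j$ have $\tau=\tau_0$. Let $x_j$ be the normalized restriction of $G_ju_j$ to these rows. The component of $G_j^\top x_j$ along $u_j$ is of order $\sqrt{r\tau_0}$. Its orthogonal component is standard Gaussian and has norm $O(\sqrt r)$. The spike therefore contributes $\Omega(\lambda(r\tau_0)^{3/2})$ to $\mathcal Ax_1x_2x_3$. The noise in $\mathcal G$ is independent of these vectors and contributes a centered Gaussian with standard deviation $O((r\tau_0)^{3/2})$. This proves the second claim.

(b) For fixed $u=(u_1,u_2,u_3)$, let $L_u^{(k)}$ be the degree-$k$ Hermite component of the likelihood ratio with respect to $\mathbb Q$. Let $u'$ be an independent copy of $u$, and put $o_j=\langle u_j,u'_j\rangle$. The Hermite expansions for a Gaussian mean shift and for a rank-one change of covariance give the formal identity
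$$
\sum_kz^k\langle L_u^{(k)},L_{u'}^{(k)}\rangle=e^{z\lambda^2o_1o_2o_3}\prod_{j=1}^3\Bigg(\sum_{l\ge0}\binom{2l}l4^{-l}(\mathbb E\tau^l)^2(zo_j)^{2l}\Bigg)^n.
$$
The coefficient of $z^k$ is a polynomial with nonnegative coefficients, of degree at most $k$ in each $o_j$. The $o_j$ are independent and satisfy $0\le\mathbb Eo_j^i\le(i/r)^{i/2}$.

Put $d=n^\varepsilon$. The expected sum of the coefficients with $k\le d$ is then at most the right side evaluated at $z=1$ and $o_j=\sqrt{d/r}$. Since $\mathbb E\tau=0$ and $|\mathbb E\tau^l|\le2\delta\tau_0^l$, this is at most
$$
\exp\Big(\lambda^2(d/r)^{3/2}+12n\delta^2\sum_{l\ge2}(\tau_0^2d/r)^l\Big)=\exp\big(n^{-\varepsilon/2}+O(n^{-2\varepsilon})\big)=1+o(1).
$$
The expected sum equals the squared $L^2(\mathbb Q)$ norm of the part of $d\mathbb P/d\mathbb Q$ of degree at most $d$. The constant term contributes $1$, so (b) follows from the Cauchy–Schwarz inequality. ∎

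Assume that, for every fixed $0<\varepsilon<1/10$, no polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error. By part (a), no polynomial-time algorithm can then approximate $v^{\rm opt}$ within $n^{9/16-c}$ for all $r$, for any fixed $c>0$. Part (b) is evidence for this assumption and does not prove it.

## 5 Conclusions

The optimal value of third-order sparse tensor BR1Approx with a common sparsity level can be approximated within $O(n^{9/16+\varepsilon})$ by polynomially many arithmetic operations and SVDs. Under the assumption of Sect. 4, $9/16$ is the exact worst-case exponent for this task.

We have not shown how to find sparse vectors attaining this factor, because Theorem 2.1 is used only as an inequality between norms. The exact exponent at each individual sparsity between $n^{1/2}$ and $n^{3/4}$, and the corresponding result for higher orders, are also left open.
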